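# On the approximability of explainable clustering: a linear lower bound for $k$-means

Claude

*Autonomous unpublished manuscript*

## Abstract

An explainable clustering is one induced by an axis-aligned decision tree with $k$ leaves. For $k$-means, the best known polynomial-time guarantee is $O(k\ln\ln k)$, and it holds even against the best unrestricted clustering. Gupta, Pittu, Svensson and Yuan (FOCS 2023) left open whether a much better ratio is possible against the best *explainable* clustering. Their hardness bound was only logarithmic.

We answer this question negatively: explainable $k$-means is NP-hard to approximate within $k/4$. Moreover, unless $\mathrm{FPT}=\mathrm{W}[2]$, no efficient algorithm has a ratio of smaller order than the price of explainability, whatever the exact order of that price is.

We also prove NP-hardness within $(1-\varepsilon)\ln k$ for $k$-medians, within $k^{1-\varepsilon}\sqrt d$ for $k$-centers in dimension $d$, and within $\Omega(k/(s+1))$ for $k$-means when the algorithm may use $s$ extra leaves. Each bound nearly matches a known algorithm.

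## 1 Introduction

A clustering is easier to trust when one can say why each point was placed in its group. The cells of a $k$-means solution rarely allow this, because their boundaries depend on all features at once. Dasgupta, Frost, Moshkovitz and Rashtchian [5] therefore proposed that the clusters be the leaves of a small decision tree. A cluster then has a description such as "`age` $\le 30$ and `income` $>50$".

Most theoretical work on this model bounds the *price of explainability*, the worst-case ratio between the costs of the best tree and the best unrestricted clustering. For $k$-means this price is at least linear in $k$. On many real datasets, however, some tree is almost as good as the unrestricted solution [7]. One would like an algorithm that finds a good tree whenever there is one.

Gupta, Pittu, Svensson and Yuan [9] studied this approximation problem and proved that a factor of $(\frac12-o(1))\ln k$ is NP-hard. For $k$-medians, this has the same order as the price. For $k$-means it leaves an exponential gap, and they asked whether an algorithm can do significantly better than the price. We show that it cannot.

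### 1.1 Problem definition

The input is a finite multiset $\mathcal X\subset\mathbb Q^d$ and an integer $k\ge2$. We write $N$ for its length. Each internal node of a *tree* holds a cut $(i,\theta)$, which sends a point $\mathbf x$ left if $x_i\le\theta$ and right otherwise. An *explainable $k$-clustering* is a tree with at most $k$ leaves, together with an arbitrary representative in $\mathbb R^d$ for each leaf. If $\mu(\mathbf x)$ is the representative of the leaf of $\mathbf x$, the $k$-medians, $k$-means and $k$-centers costs are, respectively,

$$\sum_{\mathbf x\in\mathcal X}\|\mathbf x-\mu(\mathbf x)\|_1,\qquad \sum_{\mathbf x\in\mathcal X}\|\mathbf x-\mu(\mathbf x)\|_2^2,\qquad \max_{\mathbf x\in\mathcal X}\|\mathbf x-\mu(\mathbf x)\|_2 .$$

Let $OPT_{exp}$ be the least cost of an explainable $k$-clustering. Let $OPT_{unr}$ be the least cost of $k$ representatives when each point is served by a nearest one. The price of explainability $\rho(k)$ is the supremum of $OPT_{exp}/OPT_{unr}$ over inputs with $OPT_{unr}>0$. An *$\alpha$-approximation* is an algorithm that returns an explainable $k$-clustering of cost at most $\alpha\cdot OPT_{exp}$. *FPT time* means $f(k)N^{O(1)}$ for a computable $f$.

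When analyzing a tree for $\mathcal X$, we assume that every cut sends data points to both children, since other cuts can be removed. Hence a cut on a two-valued coordinate separates its two values, and no such coordinate is cut twice on one path.

Our reductions start from Set Cover. An instance consists of a nonempty set $U$, a family $\mathcal F$ of subsets of $U$ and an integer $1\le B\le|\mathcal F|$. A *$B$-cover* is a list of at most $B$ members of $\mathcal F$ whose union is $U$.

**Fact 1.**

(a) Deciding whether a $B$-cover exists is NP-hard, and is W[2]-hard with parameter $B$. Under the Exponential Time Hypothesis (ETH), it cannot be done in time $f(B)(|U|+|\mathcal F|)^{o(B)}$ for any computable $f$ [4, Chapters 13 and 14].

(b) It is NP-hard to distinguish instances with a $B$-cover from instances with no $2B$-cover [2].

Set Cover is polynomial for bounded $B$, and our reductions have $k>B$. So all our lower bounds hold even for algorithms that only need to work for large $k$.

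### 1.2 Our Contributions

Our main result, Theorem 1, is that explainable $k$-means is NP-hard to approximate within $k/4$. In fact, it is NP-hard to tell whether $OPT_{exp}/OPT_{unr}$ is at most $1.04$ or larger than $k/4$. Under ETH, the ratio $k/4$ cannot be reached even in time $f(k)N^{o(k)}$.

A factor of $O(\ln\ln k)$ remains between this bound and the algorithm of [9]. The same factor separates the published bounds on $\rho(k)$. Theorem 2 answers the question of [9] independently of that gap: unless $\mathrm{FPT}=\mathrm W[2]$, no algorithm running in FPT time has a computable ratio $o(\rho(k))$.

For $k$-medians, Theorem 3 raises the hardness factor from $(\frac12-o(1))\ln k$ to $(1-\varepsilon)\ln k$. It holds even if the algorithm is given a nearly optimal unrestricted clustering, and in that setting the leading constant is optimal.

For $k$-centers, Theorem 4 gives NP-hardness within $k^{1-\varepsilon}\sqrt d$ and W[2]-hardness within $o(k)\sqrt d$. The ratio $O(k\sqrt d)$ is achievable [13]. We know of no earlier super-constant hardness for this objective.

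Finally, Theorem 5 shows that the hardness of $k$-means does not depend on an exact leaf count. An algorithm allowed $k+s$ leaves still loses a factor $\Omega(k/(s+1))$ against the best tree with $k$ leaves.

The reductions share one idea. We begin with clusters that are far apart but that every axis-aligned cut damages. We then add coordinates of tiny scale that name the clusters, so that cuts on them would recover the clusters perfectly. These cuts are blocked by extra points, which can be moved out of the way only by exhibiting a set cover. If there is a cover, explainability is almost free. Otherwise the tree must use the original coordinates and pay the full price. The gap comes from the geometry, so Theorems 1–4 do not need the PCP theorem.

### 1.3 Related Work

Dasgupta et al. [5] proved that $\rho(k)$ is $O(k)$ for $k$-medians and $O(k^2)$ for $k$-means. These bounds were improved in [3, 6, 8, 13, 15, 17], and the price for $k$-means is $\Omega(k)$ [6, 8].

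Given any $k$ reference centers, the randomized polynomial-time algorithms analyzed in [9] increase the cost, in expectation, by a factor of at most $2+\ln k$ for $k$-medians and $O(k\ln\ln k)$ for $k$-means. Applied to a constant-factor solution such as that of [11], they become approximation algorithms. With $(1+\gamma)k$ leaves in expectation, the factor for $k$-means drops to $O(\gamma^{-1}\ln^2k\ln\ln k)$ [16]. For $k$-centers, Laber and Murtinho [13] give a polynomial-time ratio of $O(\sqrt d\,k^{1-1/d})$.

On the complexity side, Bandyapadhyay et al. [1] showed that solving explainable $k$-means and $k$-medians exactly is NP-hard and, under ETH, impossible in time $f(k)N^{o(k)}$. Laber [12] proved that all three objectives considered here are hard to optimize. The closest work to ours is [9], whose logarithmic bound comes from the inapproximability of Hitting Set.

Several of our ingredients are known. Laber and Murtinho [13] used well-separated centers whose values in each coordinate form a permutation, surrounded by nearby points that obstruct every cut. Related instances appear in [6, 8], and we use the affine permutations of Gamlath et al. [8]. Our starting instance for $k$-medians is a deterministic version of the one in [9]. Encoding Set Cover by a path in a decision tree is classical [10]. The new ingredient is the blocking construction, which turns a lower bound on the price into a hardness of approximation result.

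## 2 On the Approximability of the $k$-means problem

We describe the reduction for $k$-medians ($p=1$) and $k$-means ($p=2$) together. In both cases a point pays $\|\mathbf x-\mu(\mathbf x)\|_p^p$, and distances are measured in $\|\cdot\|_p$.

### 2.1 The Reduction

A *base instance* consists of $m\ge2$ distinct centers $\mathbf c^1,\dots,\mathbf c^m\in\mathbb Z^D$ and a finite multiset $Y\subset\mathbb Z^D$. Each $\mathbf y\in Y$ is attached to a nearest center $\mathbf c^{j(\mathbf y)}$. Put

$$R=\sum_{\mathbf y\in Y}\|\mathbf y-\mathbf c^{j(\mathbf y)}\|_p^p,\qquad \Lambda=\sum_{\mathbf y\in Y}\max_j\|\mathbf y-\mathbf c^j\|_p^p .$$

We require $R\ge1$. A tree on $\mathbb R^D$ is *separating* if each of its leaves contains exactly one center. Let $\tau$ be the least cost of $Y$ over all separating trees, with the centers as representatives. Then $R\le\tau\le\Lambda$.

The reduction takes a base instance, a Set Cover instance $(U,\mathcal F,B)$, a nonempty set $L\subseteq[m]$ and a number $\delta\in\{\frac12,\frac13,\dots\}$. The instance it builds has three kinds of coordinates:

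- the $D$ *base* coordinates;
- a *name* coordinate for each $j\in[m]$;
- a *key* coordinate for each $(\ell,b,S)\in L\times[B]\times\mathcal F$.

Names and keys are called *auxiliary*, and $H$ denotes their total number. Let

$$w=4\Lambda,\qquad \eta=\frac{\delta}{w\,|L|\,|U|\,H},\qquad W=\frac{4\Lambda}{\eta^2}.$$

Auxiliary coordinates take only the values $0$ and $\eta$. The points are as follows.

| Point | Copies | Base part | Auxiliary coordinates equal to $\eta$ |
|---|---|---|---|
| main anchor $\mathbf a_j$, for $j\in[m]$ | $W$ | $\mathbf c^j$ | name $j$ |
| base point, for $\mathbf y\in Y$ | $1$ | $\mathbf y$ | name $j(\mathbf y)$ |
| key anchor $\mathbf h_{\ell,b}$, for $\ell\in L$, $b\in[B]$ | $W$ | $\mathbf c^\ell$ | name $\ell$; keys $(\ell,b,S)$ for all $S$ |
| element $\mathbf x_{\ell,u}$, for $\ell\in L$, $u\in U$ | $w$ | $\mathbf c^\ell$ | all names except $\ell$; keys $(\ell,b,S)$ for all $b$ and all $S\ni u$ |

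The anchors with base part $\mathbf c^j$ are the *anchors of site $j$*. We set $k=m+|L|B$, the number of distinct anchors. Any two anchors are at distance at least $\eta$. The construction takes time polynomial in $\Lambda$, $1/\delta$ and the sizes of the two given instances.

### 2.2 Analysis of the Reduction

**Proposition 1.** We always have $OPT_{unr}\le R+\delta$. If there is a $B$-cover, then $OPT_{exp}\le R+\delta$.

*Proof.* Take the anchors as representatives. Suppose that each anchor serves itself, each base point $\mathbf y$ is served by $\mathbf a_{j(\mathbf y)}$, and each element $\mathbf x_{\ell,u}$ is served by some anchor of site $\ell$. Then the base points pay $R$ and the elements pay at most $w|L||U|H\eta^p\le\delta$. This proves the first claim.

Let $S_1,\dots,S_B$ be a cover, with repetitions if needed. For each $\ell\in L$ and $b\in[B]$ in turn, cut the key $(\ell,b,S_b)$ and make the side with value $\eta$ a leaf. This leaf contains $\mathbf h_{\ell,b}$ and otherwise only elements $\mathbf x_{\ell,u}$. After these cuts, only main anchors and base points remain. Now cut the names $1,\dots,m-1$ in turn. The resulting tree has $k$ leaves and induces an assignment of the form above. ∎

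Call a clustering *cheap* if it has at most $k$ clusters, keeps the copies of each point together and costs less than $\Lambda$.

**Lemma 1.** Every cheap clustering has the following properties.

(i) There are $k$ clusters. Each contains exactly one anchor, which is at distance less than $\eta/2$ from the representative.

(ii) Each element $\mathbf x_{\ell,u}$ lies with an anchor of site $\ell$.

(iii) A base point $\mathbf y$ that lies with an anchor of site $j$ pays at least $(1-\delta)^p\|\mathbf y-\mathbf c^j\|_p^p$.

*Proof.* The copies of an anchor at distance at least $\eta/2$ from its representative would pay at least $W\eta^2/4=\Lambda$. So every anchor is closer than that, and no two anchors share a cluster. There are $k$ anchors, which gives (i).

Distinct centers are at distance at least $1$. An element lying with an anchor of another site would thus be at distance at least $1/2$ from its representative. Its copies would pay at least $w/4=\Lambda$, which gives (ii).

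In (iii), the distance to the representative is at least $\|\mathbf y-\mathbf c^j\|_p-\delta$. The claim follows because $\|\mathbf y-\mathbf c^j\|_p$ is either $0$ or at least $1$. ∎

By (iii) and $\Lambda\ge R$, we have

$$OPT_{unr}\ge(1-\delta)^pR. \tag{1}$$

So the anchors always form a nearly optimal unrestricted solution. The next lemma shows that, without a cover, the names cannot be used to isolate them.

**Lemma 2.** Suppose there is no $B$-cover. In a cheap explainable clustering, for every $\ell\in L$, the path from the root to the leaf of $\mathbf a_\ell$ contains no name cut.

*Proof.* The points $\mathbf x_{\ell,u}$ and $\mathbf a_\ell$ differ in every name. It therefore suffices to show that some $\mathbf x_{\ell,u}$ reaches the leaf of $\mathbf a_\ell$. Suppose instead that each $\mathbf x_{\ell,u}$ leaves the path, at a node $z_u$. The cut at $z_u$ is on a name or on a key $(\ell,b,S)$ with $u\in S$, because the two points agree in all other coordinates.

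All anchors of site $\ell$ have the same names. A name cut at $z_u$ would thus separate $\mathbf x_{\ell,u}$ from all of them, contrary to Lemma 1(ii).

So the cut is on a key $(\ell,b,S)$ with $u\in S$. By Lemma 1(i), some anchor enters the same child as $\mathbf x_{\ell,u}$. The only anchor with value $\eta$ in this key is $\mathbf h_{\ell,b}$. Hence $z_u$ is the node where $\mathbf h_{\ell,b}$ leaves the path of $\mathbf a_\ell$.

There is only one such node for each $b$. So there are at most $B$ distinct nodes $z_u$, and the sets in their keys cover $U$. This is a contradiction. ∎

*Remark.* Repeated points can be avoided. Use $W+k$ copies of each anchor, and give every point a private coordinate in which it alone has a tiny nonzero value. This adds arbitrarily little to the cost in Proposition 1. A private cut splits off a single point. A tree that uses one has at most $k-1$ other leaves, so some leaf holds $W$ copies each of two anchors and the cost is at least $\Lambda$.

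### 2.3 Lower Bound

We use the following vectors from [8]. Let $m$ be an odd prime and let $D=m(m-1)$. Index the coordinates by pairs $(\lambda,\beta)$ with $1\le\lambda\le m-1$ and $0\le\beta\le m-1$. For $j\in[m]$, set

$$v^j_{(\lambda,\beta)}=(\lambda j+\beta)\bmod m .$$

Also let $\mathbf v^0=\frac{m-1}{2}\mathbf 1$, where $\mathbf 1$ is the all-ones vector.

**Fact 2.** In each coordinate, $\mathbf v^1,\dots,\mathbf v^m$ take each of the values $0,\dots,m-1$ once. For distinct $j,j'\in[m]$, the vector $\mathbf v^j-\mathbf v^{j'}$ is orthogonal to $\mathbf 1$, and

$$\|\mathbf v^j-\mathbf v^{j'}\|_2^2=\frac{Dm(m+1)}6,\qquad \|\mathbf v^j-\mathbf v^0\|_2^2=\frac{D(m^2-1)}{12}.$$

*Proof.* Each map $j\mapsto\lambda j+\beta$ is a bijection modulo $m$. Each $\mathbf v^j$ contains every value $m-1$ times, which gives the orthogonality and the last identity. As $(\lambda,\beta)$ varies, the corresponding entries of $\mathbf v^j$ and $\mathbf v^{j'}$ run once through all ordered pairs of distinct values. Finally, $\sum_{0\le t,t'<m}(t-t')^2=m^2(m^2-1)/6$. ∎

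Our base instance has the centers $\mathbf c^j=2\mathbf v^j$ and the $2m$ points $\mathbf c^j\pm\mathbf 1$, for $j\in[m]$. Each point is at squared distance $D$ from its own center and at squared distance

$$G=\tfrac23Dm(m+1)+D$$

from every other center. Thus $R=2mD$ and $\Lambda=2mG$. We apply the reduction with $p=2$ and $L=\{1\}$, so that $k=m+B$.

**Lemma 3.** If there is no $B$-cover, then $OPT_{exp}\ge(1-\delta)^2G$.

*Proof.* Since $\Lambda\ge G$, we only need to consider cheap trees. By Lemma 2, the path of $\mathbf a_1$ has no name cut. A key cut sends all main anchors and base points the same way. Since $\mathbf a_2$ must leave the path, the path contains a base cut. Let $(i,\theta)$ be the first one. All main anchors and base points reach it.

Both children contain anchors, so there are centers on both sides of this cut. Hence $2t\le\theta<2t+2$ for some $t\in\{0,\dots,m-2\}$. Using Fact 2, choose $j$ and $\mathbf y$ as follows.

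- If $\theta<2t+1$, take $j$ with $c^j_i=2t$ and let $\mathbf y=\mathbf c^j+\mathbf 1$.
- Otherwise, take $j$ with $c^j_i=2t+2$ and let $\mathbf y=\mathbf c^j-\mathbf 1$.

In both cases the cut separates $\mathbf y$ from $\mathbf c^j$, and hence from every anchor of site $j$. By Lemma 1(iii), this point pays at least $(1-\delta)^2G$. ∎

Proposition 1 and Lemma 3 give our main result.

**Theorem 1.** It is NP-hard to approximate explainable $k$-means within $k/4$. There is no $(k/4)$-approximation in FPT time unless $\mathrm{FPT}=\mathrm W[2]$, and none in time $f(k)N^{o(k)}$ unless ETH fails.

*Proof.* Take $\delta=1/100$ and a prime $m\in[4B,8B]$. The reduction runs in polynomial time, and $k\le 5m/4$. The ratio between the bounds of Lemma 3 and Proposition 1 is

$$\frac{(1-\delta)^2G}{R+\delta}\ \ge\ \frac{(1-\delta)^2}{1+\delta}\cdot\frac{m+1}{3}\ >\ 0.32\,m\ >\ \frac k4 .$$

So a $(k/4)$-approximation returns a solution of cost at most $(k/4)(R+\delta)$ if and only if a $B$-cover exists. Since $k\le9B$, all three claims follow from Fact 1(a). ∎

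By (1) and Proposition 1, on these instances $OPT_{exp}/OPT_{unr}$ is at most $1.04$ if there is a cover, and exceeds $k/4$ otherwise. The tree of Proposition 1 has one anchor per leaf. Thus the theorem also holds in the variant where $k$ reference centers are given and each leaf must contain and use exactly one of them.

### 2.4 Matching the Price of Explainability

Placing elements at every center forces the tree to pay the whole price of an arbitrary base instance.

**Lemma 4.** Let $p\in\{1,2\}$ and $L=[m]$, so that $k=(B+1)m$. If there is no $B$-cover, then $OPT_{exp}\ge(1-\delta)^p\tau$.

*Proof.* Since $\Lambda\ge\tau$, consider a cheap tree. Call a node *main* if some main anchor reaches it. By Lemma 2, no main node has a name cut.

If $\mathbf h_{\ell,b}$ reaches a main node, then so does $\mathbf a_\ell$. Indeed, only a key cut can separate the two, and it sends $\mathbf h_{\ell,b}$ to a child that no main anchor enters.

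Consider a base cut at a main node. Each child receives an anchor, by Lemma 1(i). The main anchor of the same site is also at the node, and it goes the same way. So both children are main. A key cut at a main node has exactly one main child, and all base points at the node enter that child. It follows that base points visit only main nodes.

Delete all nodes that are not main and contract the key cuts. The result is a separating tree for the base instance. It places $\mathbf y$ with $\mathbf c^j$ exactly when the original tree places $\mathbf y$ with $\mathbf a_j$. Lemma 1(iii) completes the proof. ∎

**Theorem 2.** Consider $k$-means or $k$-medians, and let $\alpha:\mathbb N\to\mathbb Q_{\ge1}$ be computable with $\alpha(k)=o(\rho(k))$. Unless $\mathrm{FPT}=\mathrm W[2]$, there is no $\alpha(k)$-approximation in FPT time.

*Proof.* Fix $B$. Infinitely many $m$ satisfy $\rho((B+1)m)\le(B+1)^3\rho(m)$. Otherwise, for some $m_0$, we would have $\rho((B+1)^im_0)\ge(B+1)^{3i}$ for all $i$, contradicting $\rho(k)=O(k^2)$ [5]. For a large such $m$ and $k=(B+1)m$, we get

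$$\alpha(k)<\rho(k)/(B+1)^3\le\rho(m).$$

So there is a dataset $Y$ with $OPT_{exp}/OPT_{unr}>\alpha(k)$ for $m$ clusters. Take $m$ optimal unrestricted centers. They are distinct, since a repeated center could be moved onto a point of positive cost. For these centers $R=OPT_{unr}$ and $\tau\ge OPT_{exp}$.

In each coordinate, move the values of the points and centers to nearby rationals, preserving their order and their ties. This does not change the assignments that separating trees can induce, and it changes $R$ and $\tau$ arbitrarily little. Scaling to integers gives a base instance with $\tau>\alpha(k)R$.

The numbers $R$ and $\tau$ of a base instance are computable. By enumeration, in time depending only on $B$, we can therefore find a base instance and a $\delta$ with

$$(1-\delta)^p\tau>\alpha((B+1)m)\,(R+\delta).$$

Proposition 1 and Lemma 4 now give a parameterized reduction from Set Cover. ∎

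## 3 A Tight Bound for $k$-medians

To obtain NP-hardness from Lemma 4, we need a base instance with $\tau/R$ close to $\ln m$ that can be built in polynomial time. We use the hitting-set instance of [9] and construct its set system by the standard greedy covering argument [14].

Let $q\ge3$ and $t\ge1$ be integers, and put $D=q^2t$ and $\sigma=qt$.

**Lemma 5.** In time $2^{O(D)}$ one can construct a family $\mathcal A$ of at most $\lceil D\exp(\frac{qt}{q-2})\rceil$ subsets of $[D]$, each of size $\sigma$, such that every set of at most $\sigma$ coordinates is disjoint from some member of $\mathcal A$.

*Proof.* A uniformly random $\sigma$-subset misses a fixed $\sigma$-subset with probability

$$\prod_{i=0}^{\sigma-1}\Big(1-\frac{\sigma}{D-i}\Big)\ \ge\ \Big(1-\frac1{q-1}\Big)^{\sigma}\ \ge\ \pi:=\exp\Big(-\frac{qt}{q-2}\Big).$$

By averaging, exhaustive search always finds a $\sigma$-subset that misses at least a fraction $\pi$ of the $\sigma$-subsets not yet missed. We add it to $\mathcal A$ and repeat. Since $2^D(1-\pi)^{\lceil D/\pi\rceil}<1$, the process ends within $\lceil D/\pi\rceil$ steps. ∎

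The centers of our base instance are the origin and the indicator vectors of the members of $\mathcal A$. The set $Y$ consists of the $D$ unit vectors. Each is at distance $1$ from the origin and at least $\sigma-1$ from every other center, so $R=D$.

**Proposition 2.** This base instance has $\tau\ge\sigma^2-1$.

*Proof.* Every cut of a separating tree has centers on both sides, so its threshold lies in $[0,1)$. The coordinates cut on the path of the origin must meet every member of $\mathcal A$. By Lemma 5, there are at least $\sigma+1$ of them. The unit vector of each such coordinate misses the leaf of the origin and pays at least $\sigma-1$. ∎

**Theorem 3.** For every fixed $\varepsilon>0$, it is NP-hard to approximate explainable $k$-medians within $(1-\varepsilon)\ln k$. This holds even if the algorithm is given $k$ centers of cost at most $(1+\varepsilon)OPT_{unr}$.

*Proof.* Fix $q$, and let $t$ be the least integer with $t\ge q$ and $t\ge q\ln(3q^2t(B+1))$. Then $D=O(\log(B+1))$, so the base instance can be built in polynomial time. Apply the reduction with $p=1$, $L=[m]$ and $\delta=1/q$. Since $m\le3D\exp(\frac{qt}{q-2})$ and $k=(B+1)m$,

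$$\ln k\le\Big(\frac q{q-2}+\frac1q\Big)t .$$

By Proposition 1, Lemma 4 and Proposition 2, the gap between the two cases is at least

$$\Big(1-\frac1q\Big)\frac{\sigma^2-1}{D+1}\ \ge\ \Big(1-\frac1q\Big)(t-1)\ \ge\ \Big(1-\frac1q\Big)^2t .$$

For a large enough constant $q$, this exceeds $(1-\varepsilon)\ln k$. By (1), the anchors cost at most $\frac{1+\delta}{1-\delta}OPT_{unr}$, which is at most $(1+\varepsilon)OPT_{unr}$ for large $q$. ∎

Given such centers, the algorithm analyzed in [9] has expected ratio at most $(1+\varepsilon)(2+\ln k)$. This matches the leading constant of Theorem 3.

## 4 The $k$-centers problem

Copies of a point do not affect the $k$-centers cost, so anchors cannot reserve leaves. Instead, we widen the clusters until a useful base cut splits more of them than the leaf budget allows.

### 4.1 The Reduction

Let $r\ge1$ be an integer and let $m\ge16r$ be a prime. Take the vectors $\mathbf v^0,\dots,\mathbf v^m$ of Section 2.3, with every coordinate repeated $\kappa\ge1$ times. Fact 2 remains true with $D=\kappa m(m-1)$.

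We add a name for each $j\in[m]$ and a key for each $S\in\mathcal F$. These $H$ auxiliary coordinates take the values $0$ and $\eta=1/H$. The points form $m+1$ *sites*.

- For $j\in[m]$, site $j$ consists of $2D$ *guards*. Their base parts are $\mathbf v^j\pm r\mathbf e_i$, where $\mathbf e_i$ runs over the unit vectors. Their only nonzero auxiliary coordinate is name $j$.
- Site $0$ consists of the *elements* $\mathbf x_{u,j}$, for $u\in U$ and $j\in[m]$. The base part of $\mathbf x_{u,j}$ is $\mathbf v^0$. Its nonzero auxiliary coordinates are name $j$ and the keys $S\ni u$.

By Fact 2, the distance between points of different sites is at least

$$\sqrt{D(m^2-1)/12}-2r\ \ge\ \frac{m\sqrt D}4-\frac m8\ \ge\ \Delta:=\frac{m\sqrt D}{8}. \tag{2}$$

### 4.2 Lower Bound

Let $\mathbf o$ be the point with base part $\mathbf v^0$ and all auxiliary coordinates zero. It is not a data point. Given a tree, let $P$ be an initial segment of the path of $\mathbf o$, ending at a node $z$. The cuts *on $P$* are those at its nodes other than $z$. Define

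- $A$, the set of $j\in[m]$ whose name is cut on $P$;
- $Z$, the set of $j\in[m]$ whose guards lie in more than one leaf.

**Lemma 6.** If $|A|+|Z|<r$, then all guards of every site $j\in[m]\setminus(A\cup Z)$ reach $z$.

*Proof.* Otherwise, let $z'$ be the first node at which a guard of such a site $j$ leaves $P$. All guards of all sites outside $A\cup Z$ reach $z'$. Since $j\notin Z$, all guards of site $j$ leave together. They agree with $\mathbf o$ in every auxiliary coordinate except name $j$, and $j\notin A$. So the cut at $z'$ is a base cut $(i,\theta)$.

If $\mathbf o$ goes right, then $v^j_i+r\le\theta<v^0_i$, and we let $I=(\theta-r,\theta]$. If $\mathbf o$ goes left, then $v^0_i\le\theta<v^j_i-r$, and we let $I=(\theta,\theta+r]$. In both cases $I$ lies in $[0,m-1]$ and contains $r$ integers.

By Fact 2, there are $r$ sites $j'\in[m]$ with $v^{j'}_i\in I$. Each satisfies $v^{j'}_i-r\le\theta<v^{j'}_i+r$. One of them lies outside $A\cup Z$. Its guards reach $z'$ and are split there, which contradicts $j'\notin Z$. ∎

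**Lemma 7.** Suppose $u\in U$ belongs to no set whose key is cut on $P$. Then $\mathbf x_{u,j}$ reaches $z$ for every $j\notin A$, and some element leaves $P$ at every auxiliary cut on $P$.

*Proof.* Among the coordinates cut on $P$, the points $\mathbf x_{u,j}$ and $\mathbf o$ can differ only in name $j$. So $\mathbf x_{u,j}$ reaches $z$ if $j\notin A$, and otherwise it leaves $P$ at the unique cut on name $j$. At a key cut some data point leaves $P$, and only elements have nonzero keys. ∎

For $k$-centers we set $r=2B$ and $k=m+B$.

**Proposition 3.** If there is a $B$-cover, then $OPT_{exp}\le2B$.

*Proof.* Cut the keys of the cover in turn. This places the elements, and nothing else, in at most $B$ leaves, and every element is within distance $1$ of $\mathbf o$. Then cut the names $1,\dots,m-1$. Each remaining site gets its own leaf, of radius $r$. ∎

**Lemma 8.** If there is no $B$-cover, then $OPT_{exp}\ge\Delta/2$.

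*Proof.* By (2), it suffices to show that some leaf contains points of two sites. Suppose not. There are $m+1$ sites and at most $m+B$ leaves. Hence $|Z|\le B-1$, and site $0$ occupies at most $B$ leaves.

Let $P$ be the longest initial segment of the path of $\mathbf o$ with at most $B$ auxiliary cuts. Then $|A|+|Z|<r\le m$, so we can pick $j\in[m]\setminus(A\cup Z)$. Since there is no $B$-cover, some $u$ satisfies the hypothesis of Lemma 7.

By Lemmas 6 and 7, both $\mathbf x_{u,j}$ and the guards of site $j$ reach $z$. So $z$ is not a leaf and, by maximality, $P$ has exactly $B$ auxiliary cuts. An element leaves $P$ at each of them, and another element reaches $z$. Thus site $0$ occupies at least $B+1$ leaves, a contradiction. ∎

**Theorem 4.** For every fixed $\varepsilon>0$, it is NP-hard to approximate explainable $k$-centers within $k^{1-\varepsilon}\sqrt d$. If $\alpha:\mathbb N\to\mathbb Q_{>0}$ is computable and $\alpha(k)=o(k)$, then there is no $\alpha(k)\sqrt d$-approximation in FPT time unless $\mathrm{FPT}=\mathrm W[2]$.

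*Proof.* Choose the least $\kappa$ with $D\ge H$, so that $d\le2D$. Since $m\ge32B$, we have $k\le33m/32$. Proposition 3 and Lemma 8 give a gap of

$$\frac{\Delta}{4B}=\frac{m\sqrt D}{32B}>\frac{k\sqrt d}{50B}.$$

For the first claim, take the least prime $m\ge\max\{32B,(50B)^{\lceil1/\varepsilon\rceil}\}$. The reduction is then polynomial, and $k^\varepsilon\ge50B$. For the second, search for a prime $m\ge32B$ with $\alpha(m+B)\le(m+B)/(50B)$. The search ends in time depending only on $B$. ∎

## 5 The $k$-means problem with extra leaves

We now combine the anchors of Section 2 with the wide clusters of Section 4. Let $s=s(k)$ be an integer, computable in time polynomial in $k$, with $1\le s+1\le k/100$ for all large $k$. The algorithm may use $k+s$ leaves, while $OPT_{exp}$ still refers to $k$ leaves.

### 5.1 The Reduction

Take an instance of the gap problem in Fact 1(b) with $B$ large. Choose a prime $m\in[B,2B]$ and set $k=m+B$ and $r=3s+1$. Then $s+1\le m/50$, so $m\ge16r$ and $s+1\le B$.

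We modify the instance of Section 4.1, with $\kappa=1$, as follows.

- The keys are now the pairs $(b,S)\in[B]\times\mathcal F$. The element $\mathbf x_{u,j}$ has value $\eta$ in all keys $(b,S)$ with $u\in S$, and it has $s+1$ copies.
- Each site $j\in[m]$ receives a main anchor $\mathbf a_j$. Its base part is $\mathbf v^j$ and its only nonzero auxiliary coordinate is name $j$.
- Site $0$ receives key anchors $\mathbf h_1,\dots,\mathbf h_B$. The base part of $\mathbf h_b$ is $\mathbf v^0$, and its nonzero auxiliary coordinates are the keys $(b,S)$ for all $S$.

With $H$ the new number of auxiliary coordinates, put $\eta=1/((s+1)m|U|H)$. Each anchor has $W=4(s+1)m^2D/\eta^2$ copies.

Inequality (2) and Lemma 6 hold with the same proofs. Lemma 7 holds too, except that the point leaving $P$ at a key cut may now be a key anchor.

### 5.2 Lower Bound

**Proposition 4.** If there is a $B$-cover, then $OPT_{exp}\le19mD(s+1)^2$.

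*Proof.* Cut the keys $(b,S_b)$ of a cover and then the names $1,\dots,m-1$, using the anchors as representatives. The guards pay $2mDr^2\le18mD(s+1)^2$, and the elements pay at most $1$. ∎

**Lemma 9.** If there is no $2B$-cover, then every tree with at most $k+s$ leaves has $k$-means cost at least $(s+1)\Delta^2/4$.

*Proof.* Suppose the cost is smaller. Call a point *misplaced* if it is at distance at least $\Delta/2$ from its representative. At most $s$ points are misplaced, counting copies, so no anchor or element is misplaced. By (2), the points of a leaf that are not misplaced all belong to one site.

Since $W\eta^2/4\ge(s+1)\Delta^2/4$, the $k$ anchors lie in distinct leaves, as in Lemma 1. Hence at most $s$ leaves are *free*, meaning that they contain no anchor.

Each site $j\in Z$ has a guard outside the leaf of $\mathbf a_j$. That guard is either misplaced or lies in a free leaf whose non-misplaced points all belong to site $j$. Therefore $|Z|\le2s$.

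Call an auxiliary cut on the path of $\mathbf o$ *wasteful* if no key anchor leaves the path there. All name cuts are wasteful, and at most $B$ auxiliary cuts are not. Let $P$ be the longest initial segment with at most $s+1$ wasteful cuts. It has at most $B+s+1\le2B$ key cuts, so some $u$ satisfies the hypothesis of Lemma 7.

At each wasteful cut on $P$, an element then enters a subtree that contains no key anchor. The element cannot share a leaf with a main anchor, so its leaf is free. These subtrees are disjoint, and hence $P$ has at most $s$ wasteful cuts. It follows that $|A|\le s$ and, by maximality, that $P$ ends at a leaf $z$.

Now $|A|+|Z|\le3s<r$. By Lemmas 6 and 7, the leaf $z$ contains an element and the guards of at least $m-3s>s$ sites. All these guards are misplaced, a contradiction. ∎

**Theorem 5.** Let $s=s(k)$ be as above. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm always finds a tree with at most $k+s$ leaves whose $k$-means cost is at most

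$$\frac{k}{10^4(s+1)}\cdot OPT_{exp}.$$

*Proof.* The reduction is polynomial. Since $\Delta^2=m^2D/64$ and $k\le2m$, the ratio between the bounds of Lemma 9 and Proposition 4 is

$$\frac{m}{4864(s+1)}>\frac{k}{10^4(s+1)}.$$

Such an algorithm would therefore solve the gap problem of Fact 1(b). ∎

For $s=\gamma k\ge1$, this matches the guarantee of [16] up to polylogarithmic factors in $k$.

## References

[1] S. Bandyapadhyay, F. V. Fomin, P. A. Golovach, W. Lochet, N. Purohit and K. Simonov. How to find a good explanation for clustering? *Artificial Intelligence*, 2023.

[2] M. Bellare, S. Goldwasser, C. Lund and A. Russell. Efficient probabilistically checkable proofs and applications to approximation. *STOC*, 1993.

[3] M. Charikar and L. Hu. Near-optimal explainable $k$-means for all dimensions. *SODA*, 2022.

[4] M. Cygan, F. V. Fomin, Ł. Kowalik, D. Lokshtanov, D. Marx, M. Pilipczuk, M. Pilipczuk and S. Saurabh. *Parameterized Algorithms*. Springer, 2015.

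[5] S. Dasgupta, N. Frost, M. Moshkovitz and C. Rashtchian. Explainable $k$-means and $k$-medians clustering. *ICML*, 2020.

[6] H. Esfandiari, V. Mirrokni and S. Narayanan. Almost tight approximation algorithms for explainable clustering. *SODA*, 2022.

[7] N. Frost, M. Moshkovitz and C. Rashtchian. ExKMC: Expanding explainable $k$-means clustering. arXiv:2006.02399, 2020.

[8] B. Gamlath, X. Jia, A. Polak and O. Svensson. Nearly-tight and oblivious algorithms for explainable clustering. *NeurIPS*, 2021.

[9] A. Gupta, M. R. Pittu, O. Svensson and R. Yuan. The price of explainability for clustering. *FOCS*, 2023. arXiv:2304.09743.

[10] T. Hancock, T. Jiang, M. Li and J. Tromp. Lower bounds on learning decision lists and trees. *Information and Computation*, 1996.

[11] T. Kanungo, D. M. Mount, N. S. Netanyahu, C. D. Piatko, R. Silverman and A. Y. Wu. A local search approximation algorithm for $k$-means clustering. *Computational Geometry*, 2004.

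[12] E. S. Laber. The computational complexity of some explainable clustering problems. *Information Processing Letters*, 2024.

[13] E. S. Laber and L. Murtinho. On the price of explainability for some clustering problems. *ICML*, 2021.

[14] L. Lovász. On the ratio of optimal integral and fractional covers. *Discrete Mathematics*, 1975.

[15] K. Makarychev and L. Shan. Near-optimal algorithms for explainable $k$-medians and $k$-means. *ICML*, 2021.

[16] K. Makarychev and L. Shan. Explainable $k$-means: don't be greedy, plant bigger trees! *STOC*, 2022.

[17] K. Makarychev and L. Shan. Random cuts are optimal for explainable $k$-medians. *NeurIPS*, 2023.
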